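# Pattern Formation in Causal Transformers: A Fourier–Mellin Dispersion Relation

Claude

*Autonomous unpublished manuscript*

## Abstract

Which patterns does a Transformer amplify when its tokens form a causal sequence instead of a ring? Turan, Abel and Ovsjanikov showed that on a ring, to linear order around rank collapse, a block multiplies each Fourier mode by a matrix $J(q)$. We extend their theorem to a relation $J(q,s)$ for the modes $j^s e^{\mathrm iqj}$, of which the ring relation is the slice $s=0$. It covers arbitrary mixtures of causal heads with RoPE, ALiBi, T5 biases, sliding windows or no positional encoding. Together with the diagonal blocks of the Jacobian, it gives the exact growth rate uniformly in the context length $N$. It also governs the nonlinear block. Outside marginal cases, the smallest perturbation that leaves a fixed neighbourhood of collapse has size $\Theta(1)$, $N^{-\sigma_\star+o(1)}$, $e^{-(\nu_\star+o(1))N}$ or $0$, and the relation determines both exponents. The polynomial regime involves waves that are periodic in $\log j$. It can occur even when the ring criterion and every Jacobian eigenvalue indicate stability.

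## 1 Introduction

A Transformer block preserves the states in which all tokens coincide. Turan, Abel and Ovsjanikov [1] asked what grows out of these states. Their main result, the Transformer Matrix Dispersion Relation [1, Thm. 4.5], says that the linearized block acts on frequency $q$ through
$$J(q)=C_\star\Big[I+\sum_h\lambda_h(q)M_h\Big].$$
Here $\lambda_h$ is the Fourier transform of the positional kernel of head $h$, $M_h$ is its output–value matrix, and $C_\star$ is the feed-forward Jacobian. The theorem assumes periodic boundaries and a translation-invariant positional encoding (PE).

Decoders are not periodic. The bulk extension [1, Prop. A.2] handles kernels of range $\xi$ at depth $L$, on tokens farther than $L\xi$ from the boundary. It does not reach large depth, and it excludes heads that attend to the whole prefix, as RoPE heads do. The gap matters: we exhibit a block whose ring gains are at most $15/16$, but whose causal version is driven away from collapse by perturbations of size $N^{-2/7+o(1)}$ within $O(\log N)$ layers.

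The paper makes three contributions.

1. We derive a dispersion relation for causal blocks that needs neither periodicity, nor finite range, nor exact translation invariance. It contains the ring theorem and yields the exact growth rate uniformly in $N$ (Sec. 4).
2. We determine the stability radius of collapse under the full nonlinear block, with upper and lower bounds that match in the exponent (Sec. 5).
3. We compute these exponents in closed form for standard heads (Sec. 6).

## 2 Related Work

**Spectra at collapse.** The closest work is [1], whose architecture and linearization we adopt. Ye [2] computes the consensus spectrum of RoPE attention on a resonant ring. For causal attention, Karagodin, Polyanskiy and Rigollet [3] study clustering with a fixed number of tokens. Buehlmaier [4] notes that the causal Jacobian is block triangular, which identifies its eigenvalues. Li [5] uses pseudospectra and Kreiss constants to study what the eigenvalues of causal attention miss. Our results give the exact exponent of this transient growth for the multi-head block, and its nonlinear effect.

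**Causal attention as averaging.** Chowdhury [6] computes powers of the Cesàro matrix with a scalar residual weight. Duerinckx, Geshkovski and Rossi [7] derive a Volterra–Hardy equation for correlations in causal attention. Both works concern position bias. The disc-shaped spectrum of the Cesàro operator is classical [8, 9], and it underlies the linear theory of a single head without PE. We treat heads of different ranges and frequencies, coupled by matrices that need not commute.

**Convective instability and methods.** The relevance of convective instability to Transformers is pointed out in [1]. Exponentially small basins were proved for a scalar reaction–diffusion equation with drift by Sandstede and Scheel [10]. Our linear proof adapts the limit-operator method [11] to two scales, and Mellin symbols are a standard tool for Toeplitz algebras [12]. The passage from linear to nonlinear growth uses the bootstrap idea of [13, 14].

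## 3 Setup: A Causal Transformer near Collapse

**Architecture.** Tokens are vectors $x_i\in\mathbb R^d$, $i\ge1$. For $j\le i$, head $h\in\{1,\dots,H\}$ has weights
$$A^{(h)}_{ij}(X)=\frac{\exp\big(x_i^\top W^{(h)}_{ij}x_j+b^{(h)}_{ij}\big)}{\sum_{k\le i}\exp\big(x_i^\top W^{(h)}_{ik}x_k+b^{(h)}_{ik}\big)}.$$
The query–key matrices $W^{(h)}_{ij}$ are uniformly bounded. They are constant for ordinary attention and depend on $i-j$ for RoPE. Off-diagonal biases may equal $-\infty$. The block is
$$\mathcal F(X)_i=\mathcal H\Big(x_i+\sum_h\sum_{j\le i}A^{(h)}_{ij}(X)M_hx_j\Big),\qquad \mathcal H(y)=y+\phi(y),$$
with $\phi$ of class $C^2$. The model with context length $N$ is the restriction of $\mathcal F$ to the first $N$ tokens.

We write $|\cdot|$ for the maximum norm on $\mathbb C^d$ and $\|U\|=\sup_i|u_i|$. Matrices carry the induced norms, and $\rho$ denotes the spectral radius.

**The collapsed state.** The block sends $\mathbf 1\otimes a$ to $\mathbf 1\otimes g(a)$, where $g(a)=\mathcal H(a+\sum_hM_ha)$. Fix $X_\star=\mathbf 1\otimes a_\star$, and put $A^{(h)}=A^{(h)}(X_\star)$ and $C_\star=D\mathcal H(a_\star+\sum_hM_ha_\star)$. The Jacobian at $X_\star$ is
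$$(\mathcal JU)_i=C_\star\Big[u_i+\sum_h\sum_{j\le i}A^{(h)}_{ij}M_hu_j\Big].$$
Its restriction $\mathcal J_N$ to $N$ tokens is block triangular, with diagonal blocks $D_i=C_\star[I+\sum_hA^{(h)}_{ii}M_h]$. The eigenvalues at all context lengths are therefore summarized by
$$\rho_{\rm eig}:=\sup_i\rho(D_i)=\sup_N\rho(\mathcal J_N).$$

## 4 The Fourier–Mellin Dispersion Relation

### 4.1 Causal heads act on two scales

A short-range head sees the difference $i-j$. A long-range head also sees the ratio $j/i$, because its softmax is normalized over a growing prefix. The following class allows both. For a lower-triangular matrix $E$, set $[E]=\limsup_i\sum_j|E_{ij}|$.

**Definition 4.1 (Admissible heads).** A lower-triangular matrix is *elementary* if
$$E_{ij}=k_{i-j}+\frac1i\sum_pe^{\mathrm ip(i-j)}f_p(j/i)\qquad(j\le i),$$
where $k$ is finitely supported, $p$ runs over a finite subset of $\mathbb R/2\pi\mathbb Z$, and each $f_p$ is continuous with compact support in $(0,1)$. Complex values are allowed. A lower-triangular matrix $A$ is *admissible* if $\inf_E[A-E]=0$, the infimum being over elementary $E$.

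By Lemma A.2, an admissible $A$ has data $k\in\ell^1$ and $f_q\in L^1(0,1)$ such that, for real $q$ and $\Re s\ge0$,
$$\lambda(q,s):=\lim_{i\to\infty}\sum_{j\le i}A_{ij}\Big(\frac ji\Big)^se^{-\mathrm iq(i-j)}=\sum_{r\ge0}k_re^{-\mathrm iqr}+\int_0^1f_q(t)\,t^s\,dt.\tag{1}$$
The first term is a Fourier transform and the second is a Mellin transform.

**Proposition 4.2 (Standard encodings are admissible).** In (i) and (ii), let $A_{ij}=w_{i-j}/\sum_{r<i}w_r$ with $w_r\ge0$ and $w_0>0$. In each of the following cases $A$ is admissible.

(i) If $\sum_rw_r<\infty$, then $f_q=0$ and $\lambda(q,s)=\sum_rw_re^{-\mathrm iqr}/\sum_rw_r$.

(ii) Let $w_r=(1+r)^{\kappa-1}(\chi_r+o(1))$, where $\kappa>0$ and $\chi$ is a uniform limit of trigonometric polynomials with arbitrary real frequencies. Put $\hat\chi(q)=\lim_n\frac1n\sum_{r<n}\chi_re^{-\mathrm iqr}$ and assume $\hat\chi(0)>0$. Then $k=0$ and
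$$\lambda(q,s)=\frac{\hat\chi(q)}{\hat\chi(0)}\,\frac{\Gamma(\kappa+1)\Gamma(s+1)}{\Gamma(s+\kappa+1)}.$$

(iii) If $A_{ij}=e^{\psi(j/i)}/\sum_{k\le i}e^{\psi(k/i)}$ with $\psi\in C[0,1]$, then the only nonzero datum is $f_0=e^\psi/\int_0^1e^\psi$.

Case (i) includes ALiBi [15] and sliding windows, with or without RoPE. Case (ii) with $\kappa=1$ includes no PE, the eventually constant biases of T5 [16], and RoPE [17], for which $w$ is the exponential of a trigonometric polynomial. For these heads the Gamma factor is $1/(1+s)$. The two cases together cover every bias $-\beta\log(1+r)$ with $\beta\ne1$. Case (iii) is in general not translation invariant.

### 4.2 The relation gives the exact growth rate

**Theorem 4.3 (Fourier–Mellin dispersion relation).** Suppose that every $A^{(h)}$ is admissible, and define
$$J(q,s)=C_\star\Big[I+\sum_h\lambda_h(q,s)M_h\Big],\qquad q\in\mathbb R,\quad\Re s\ge0.$$

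(a) If $u_j=j^se^{\mathrm iqj}(v+o(1))$ as $j\to\infty$, then $(\mathcal JU)_j=j^se^{\mathrm iqj}\big(J(q,s)v+o(1)\big)$.

(b) The growth rate of arbitrary perturbations, uniformly in context length, is
$$\lim_{L\to\infty}\ \sup_N\|\mathcal J_N^L\|^{1/L}=\varrho:=\max\Big\{\rho_{\rm eig},\ \sup_{q,\tau\in\mathbb R}\rho\big(J(q,\mathrm i\tau)\big)\Big\}.$$

The full version, with weighted norms, is Theorem A.3. The difficult part is the upper bound in (b). Different causal heads need not share eigenvectors, so the simultaneous diagonalization used on the ring is unavailable.

**The ring is the slice $s=0$.** Take a ring of $P$ tokens with any relative bias, and extend that bias periodically. Each residue class occupies $i/P+O(1)$ of the first $i$ positions. On $P$-periodic perturbations, $\mathcal J$ therefore agrees with the ring Jacobian up to $O(1/i)$ at token $i$. For $q\in2\pi\mathbb Z/P$, Proposition 4.2(ii) identifies $\lambda_h(q,0)$ with the discrete Fourier transform of the ring kernel. Part (a) at $s=0$ thus recovers [1, Thm. 4.5].

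**Scope.** Theorem 4.3 does not require $a_\star$ to be a fixed point. Part (a) can be iterated through layers with different weights, and the matrices $J(q,s)$ then multiply.

## 5 Past Linear Order: The Stability Radius of Collapse

How large must a perturbation be to move the tokens away from collapse? From now on the weights are tied, $g(a_\star)=a_\star$, and all heads are admissible. Write $U^{(\ell)}=\mathcal F^\ell(X_\star+U)-X_\star$. For a fixed $\delta>0$, the *stability radius* is
$$r_N=\inf\big\{\|U\|:\ U\in\mathbb R^{N\times d},\ \|U^{(\ell)}\|>\delta\text{ for some }\ell\ge0\big\}.$$
By causality, $r_N$ is non-increasing in $N$.

### 5.1 Four regimes

The short-range part of the relation is
$$J_{\rm loc}(q)=C_\star\Big[I+\sum_h\sum_{r\ge0}k^{(h)}_re^{-\mathrm iqr}M_h\Big],$$
and it is defined whenever $\Im q\le0$. For $\sigma,\nu\ge0$, set
$$\rho_{\rm M}(\sigma)=\sup_{q,\tau\in\mathbb R}\rho\big(J(q,\sigma+\mathrm i\tau)\big),\qquad\rho_{\rm F}(\nu)=\max_{q\in\mathbb R}\rho\big(J_{\rm loc}(q-\mathrm i\nu)\big).$$
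These are the largest gains of modes with envelopes $j^\sigma$ and $e^{\nu j}$. The critical exponents are
$$\sigma_\star=\inf\{\sigma>0:\rho_{\rm M}(\sigma)<1\},\qquad\nu_\star=\inf\{\nu>0:\rho_{\rm F}(\nu)<1\}.$$

**Theorem 5.1 (Sharp stability radius).** There is $\delta_0>0$, independent of $N$, such that the following hold for every $\delta\in(0,\delta_0)$.

(i) If $\varrho<1$, then $\inf_Nr_N>0$. If $\varrho>1$, then $r_N\to0$.

(ii) If $\rho_{\rm eig}<1$ and $\rho_{\rm F}(0)<1$, then $\sigma_\star<\infty$ and
$$r_N=N^{-\sigma_\star+o(1)}.$$
The exponent is positive if $\rho_{\rm M}(0)>1$.

(iii) If $\rho_{\rm eig}<1$, then $\nu_\star<\infty$ and
$$r_N=e^{-(\nu_\star+o(1))N}.$$
The exponent is positive if $\rho_{\rm F}(0)>1$.

(iv) If $\rho_{\rm eig}>1$, then $r_N=0$ for all large $N$.

In (ii) and (iii), some perturbation of the stated size leaves the $\delta$-ball within $O(\log N)$ and $O(N)$ layers, respectively. For any fixed larger exponent and all large $N$, every perturbation of at most the corresponding size converges back to $X_\star$.

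The exponents depend only on the dispersion relation. In a general non-normal system, nonlinear terms can feed the amplified output back into the sensitive input direction and lower the threshold further. Causality prevents this here, because token $i$ is forced only by tokens $j\le i$.

### 5.2 Log-periodic waves

The next result describes the patterns carried by the new modes under the nonlinear block.

**Proposition 5.2 (Shape of the growing modes).** Let $J(q,\mathrm i\tau)v=\Lambda v$ with $|v|=1$ and $|\Lambda|^2>\varrho>1$. There are $\alpha,C>0$ such that, for every $B\in\mathbb C$, the orbit of $u_j=\Re\big(Bv\,e^{\mathrm i(qj+\tau\log j)}\big)$ satisfies
$$\limsup_{j\to\infty}\Big|u_j^{(\ell)}-\Re\big(B\Lambda^\ell v\,e^{\mathrm i(qj+\tau\log j)}\big)\Big|\le C|B\Lambda^\ell|^2$$
at every depth $\ell$ with $|B\Lambda^\ell|\le\alpha$.

For $\tau=0$ these are the standing and traveling waves of [1]. For $q=0$ and $\tau\ne0$, the crests form a geometric progression, and each layer multiplies their positions by $e^{-\arg\Lambda/\tau}$. RoPE also allows a nonzero carrier frequency $q$.

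## 6 Worked Examples

Take one head with output–value matrix $M$, and let $C_\star=cI$ with $c>0$. Below, $\eta$ ranges over the eigenvalues of $M$, and $x_+=\max(x,0)$.

**Corollary 6.1 (Explicit exponents).** Without PE,
$$\varrho=\frac c2\max_\eta\big(|2+\eta|+|\eta|\big).\tag{2}$$
Assume now that $c<1$ and $c|1+\eta|<1$ for all $\eta$. With no PE, a T5 bias or RoPE, case (ii) of Theorem 5.1 holds with
$$\sigma_\star=\max_{\eta,q}\Big(\frac{c|\xi|+c^2\,\Re\xi}{1-c^2}-1\Big)_+,\qquad\xi=\eta\,\frac{\hat\chi(q)}{\hat\chi(0)}.\tag{3}$$
With ALiBi, $w_r=\beta^r$ and $0<\beta<1$, case (iii) holds with
$$\nu_\star=\max_\eta\Big(\log\frac{\beta(1-c^2)}{|1-c^2-c^2\xi|-c|\xi|}\Big)_+,\qquad\xi=(1-\beta)\eta.\tag{4}$$

**The ring criterion can give the wrong answer for a decoder.** Take $d=2$, no PE, $a_\star=0$, arbitrary queries and keys, and
$$\phi=-\tfrac14\tanh,\qquad M=\tfrac34\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
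Then $c=3/4$ and $\eta=\pm3\mathrm i/4$. All ring gains, and all eigenvalues of every $\mathcal J_N$, have modulus at most $15/16$. Nevertheless,
$$\varrho=\tfrac3{32}\big(3+\sqrt{73}\big)\approx1.08,\qquad r_N=N^{-2/7+o(1)}.$$
More generally, for $\eta=\pm\mathrm iy$ the ring is stable when $0<y<\sqrt{1-c^2}/c$, while $\sigma_\star=(cy/(1-c^2)-1)_+$. Taking $c$ close to $1$ shows that every positive exponent occurs for a ring-stable block.

**Without a feed-forward branch.** For $c=1$ and no PE, the ring has no gain above one as long as all $\eta$ lie in the disc $|1+\eta|\le1$. By (2), the causal block has $\varrho>1$ unless all $\eta$ lie in the segment $[-2,0]$.

## 7 Conclusion

A causal mask adds a Mellin variable to the dispersion relation of [1]. The enlarged relation, together with the diagonal blocks, gives the growth rate uniformly in context length and the exponent of the nonlinear stability radius.

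We do not treat bidirectional attention with open boundaries or the borderline kernel $w_r\sim1/r$. We also do not determine the radius when $\rho_{\rm eig}=1$. The analysis is local: whether an orbit that leaves the $\delta$-ball later returns depends on the block far from collapse.

## A Proofs for the linear theory

We use two classical facts.

- If $z$ lies on the boundary of the spectrum of a bounded operator $\mathcal J$, then $z-\mathcal J$ is not bounded below.
- *Wiener's lemma* [18]: an element of $\ell^1(\mathbb Z)$, or of $L^1(\mathbb R)$ with a unit adjoined, whose Fourier transform is bounded away from zero has a convolution inverse in the same algebra.

By Cramer's rule, Wiener's lemma extends to matrix kernels whose transform has determinant bounded away from zero. Such a kernel annihilates no nonzero bounded sequence or function.

### A.1 A uniform expansion

**Lemma A.1.** Write $\mathcal F(X_\star+U)-\mathcal F(X_\star)=\mathcal JU+\mathcal R(U)$. There is $c_R\ge1$, independent of $i$, such that $|\mathcal R(U)_i|\le c_R\mu^2$ whenever $\mu:=\max_{j\le i}|u_j|\le1$.

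*Proof.* Let $X=X_\star+U$. Every finite logit in row $i$ changes by at most $C\mu$, so every attention weight changes by a factor in $[e^{-2C\mu},e^{2C\mu}]$. Hence $\sum_j|A^{(h)}_{ij}(X)-A^{(h)}_{ij}|=O(\mu)$. Since rows sum to one,
$$\sum_jA^{(h)}_{ij}(X)x_j=a_\star+\sum_jA^{(h)}_{ij}u_j+O(\mu^2),$$
uniformly in $i$. Taylor's formula for $\mathcal H$ completes the proof. ∎

### A.2 The data of an admissible matrix

For continuous, compactly supported $\Phi$ and fixed real $p$,
$$\frac1n\sum_j\Phi(j/n)e^{\mathrm ipj}\longrightarrow\mathbf 1_{p\in2\pi\mathbb Z}\int\Phi.\tag{5}$$
For $p\in2\pi\mathbb Z$ this is a Riemann sum. Otherwise, multiply by $1-e^{\mathrm ip}$ and sum by parts. The convergence is uniform over equicontinuous families supported in a fixed compact set.

**Lemma A.2.** An admissible $A$ has unique data $k\in\ell^1$ and $f_q\in L^1(0,1)$ such that $k_r=\lim_iA_{i,i-r}$ and
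$$\lim_i\sum_jA_{ij}e^{-\mathrm iq(i-j)}\psi(j/i)=\psi(1)\sum_rk_re^{-\mathrm iqr}+\int_0^1f_q\psi\tag{6}$$
for every real $q$ and every bounded continuous $\psi$ on $(0,1]$. The data are linear in $A$, with $\|k\|_1\le[A]$ and $\sup_q\|f_q\|_1\le[A]$. Moreover:

1. $f_q=0$ for all but countably many $q$.
2. $\sup_q\int_0^1|f_q(t)|\,t^\sigma dt\to0$ as $\sigma\to\infty$.
3. $A_{ij}\to0$ as $i\to\infty$, for each fixed $j$.

*Proof.* For an elementary matrix, the formula for $k_r$ and properties 1–3 are immediate, and (6) follows from (5). Fatou's lemma gives the bound on $\|k\|_1$. Taking $\psi\in C_c(0,1)$ with $|\psi|\le1$ in (6) gives the bound on $\|f_q\|_1$. The two formulas also give uniqueness and linearity.

Now let $[A-E^n]\to0$. Applying the bounds to $E^n-E^m$ shows that the data of $E^n$ converge in $\ell^1$, and in $L^1$ uniformly in $q$. All the assertions pass to the limit. ∎

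Taking $\psi(t)=t^s$ gives (1). Define
$$K_r=C_\star\Big[\mathbf 1_{r=0}I+\sum_hk_r^{(h)}M_h\Big],\qquad F_q=C_\star\sum_hf_q^{(h)}M_h.$$
Then $D_i\to K_0$, and
$$J_{\rm loc}(q)=\sum_rK_re^{-\mathrm iqr},\qquad J(q,s)=J_{\rm loc}(q)+\int_0^1F_q(t)t^sdt.$$
By the Riemann–Lebesgue lemma in the variable $\log t$, we have $J(q,\sigma+\mathrm i\tau)\to J_{\rm loc}(q)$ as $|\tau|\to\infty$. In particular, $\rho_{\rm M}(\sigma)\ge\rho_{\rm F}(0)$.

### A.3 Proof of Proposition 4.2

In (i), the row normalizers converge, so it suffices to truncate $w/\sum_rw_r$.

In (ii), put $\varphi(t)=\kappa(1-t)^{\kappa-1}$ and
$$\tilde A_{ij}=\frac{\kappa\,w_{i-j}}{\hat\chi(0)\,i^\kappa}=\frac1i\,\varphi\Big(\frac{j-1}i\Big)\frac{\chi_{i-j}+\epsilon_{i-j}}{\hat\chi(0)},\qquad\epsilon_r\to0.$$
The function $\varphi$ is monotone and integrable. Hence, for $f\in C_c(0,1)$,
$$\frac1i\sum_{j\le i}\Big|\varphi\Big(\frac{j-1}i\Big)-f\Big(\frac ji\Big)\Big|\longrightarrow\|\varphi-f\|_1.$$
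Any fixed number of diagonals has row mass $O(i^{-\kappa})$, so the term containing $\epsilon$ has seminorm zero.

Approximating $\varphi$ by $f$, and $\chi$ by a trigonometric polynomial, shows that $\tilde A$ is admissible with $k=0$ and $f_q=\varphi\,\hat\chi(q)/\hat\chi(0)$. By (6), its row sums tend to $1$. Since $A$ is the row normalization of $\tilde A\ge0$, we get $[A-\tilde A]=0$. The Beta integral gives the formula for $\lambda$.

In (iii), apply the same argument to $\tilde A_{ij}=i^{-1}e^{\psi(j/i)}/\int_0^1e^\psi$. ∎

### A.4 Full version of Theorem 4.3 and proof

We call $m_i=i$ the *Mellin scale* and $m_i=e^i$ the *Fourier scale*. On either scale, let $\mathcal X_\theta$ be the space of sequences in $\mathbb C^d$ with
$$\|U\|_\theta=\sup_i|u_i|/m_i^\theta<\infty.$$
The operator norm of a block lower-triangular matrix is the supremum of its scalar absolute row sums, after block $(i,j)$ is multiplied by $(m_j/m_i)^\theta$. It is therefore non-increasing in $\theta$, and it equals the supremum of the norms of the finite sections. Let $\varrho_\theta$ be the spectral radius of $\mathcal J$ on $\mathcal X_\theta$. By Gelfand's formula, it is also non-increasing in $\theta$.

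**Theorem A.3.** Theorem 4.3(a) holds, and
$$\varrho_\theta=\begin{cases}\max\{\rho_{\rm eig},\rho_{\rm M}(\theta)\}&\text{on the Mellin scale, for }\theta\ge0,\\\max\{\rho_{\rm eig},\rho_{\rm F}(\theta)\}&\text{on the Fourier scale, for }\theta>0.\end{cases}$$

Theorem 4.3(b) is the case $\theta=0$. The main step is the following lemma.

**Lemma A.4.** Let $z\in\mathbb C$ be such that every $z-D_i$ is invertible. Assume one of the following.

- On the Mellin scale: $\theta\ge0$, and both $z-J_{\rm loc}(q)$ and $z-J(q,\theta+\mathrm i\tau)$ are invertible for all real $q,\tau$.
- On the Fourier scale: $\theta>0$, and $z-J_{\rm loc}(q-\mathrm i\theta)$ is invertible for all real $q$.

Then $z-\mathcal J$ is bounded below on $\mathcal X_\theta$.

*Proof.* Suppose that $\|U^n\|_\theta=1$ and $\|(z-\mathcal J)U^n\|_\theta\to0$. Forward substitution gives $u_j^n\to0$ for each fixed $j$. Choose $i_n$ with $|u^n_{i_n}|\ge m_{i_n}^\theta/2$. Then $i_n\to\infty$. The sequences $v^n=U^n/m_{i_n}^\theta$ satisfy
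$$|v^n_{i_n}|\ge\tfrac12,\qquad|v_i^n|\le\omega_i^n:=(m_i/m_{i_n})^\theta.$$

Given $\varepsilon>0$, replace each head by a close elementary approximation. This produces an operator $\mathcal E$ of the form
$$(\mathcal Ev)_i=\sum_rK'_rv_{i-r}+\sum_p(\mathcal P_pv)_i,\qquad(\mathcal P_pv)_i=\frac1i\sum_je^{\mathrm ip(i-j)}F'_p(j/i)v_j,$$
with finitely many $r$ and $p$, and with $v_j=0$ for $j\le0$. By Lemma A.2 we may arrange that
$$\sum_r\|K_r-K_r'\|<\varepsilon,\qquad\sup_q\int_0^1\|F_q-F_q'\|<\varepsilon,\qquad\limsup_i\sum_j\|\mathcal J_{ij}-\mathcal E_{ij}\|<\varepsilon.$$
Since $\omega^n_i$ is non-decreasing in $i$,
$$|zv^n_i-(\mathcal Ev^n)_i|\le2\varepsilon\,\omega_i^n\qquad\text{for all large }i\text{ and }n.\tag{7}$$

*Step 1: the long-range terms vanish near $i_n$.* We claim that
$$(\mathcal P_pv^n)_{i_n+k}\to0\qquad\text{for each }p\text{ and each }k\in\mathbb Z.\tag{8}$$
On the Fourier scale, $\sum_{j\le i_n+k}\omega_j^n$ is bounded, so the left side is $O(1/i_n)$.

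On the Mellin scale, fix a real $q$ and define
$$y^n_q(x)=e^{-\mathrm iqj}v_j^n,\qquad j=\lceil xi_n\rceil,\quad x>0.$$
These functions are locally uniformly bounded. Every subsequence therefore has a further subsequence that converges weakly, against $C_c(0,\infty)$, to some $y$ with $|y(x)|\le x^\theta$. We show that $y=0$.

Take $\psi\in C_c(0,\infty)$, multiply the vector in (7) by $i_n^{-1}\psi(i/i_n)e^{-\mathrm iqi}$, and sum over $i$. By uniform continuity of $\psi$, the term $v^n_{i-r}$ contributes $e^{-\mathrm iqr}\int\psi y$ in the limit. The term $\mathcal P_pv^n$ contributes
$$\frac1{i_n}\sum_j\bigg[\frac1{i_n}\sum_i\Phi\Big(\frac i{i_n},\frac j{i_n}\Big)e^{\mathrm i(p-q)(i-j)}\bigg]e^{-\mathrm iqj}v_j^n,\qquad\Phi(x,x')=\frac{\psi(x)F_p'(x'/x)}x.$$
The function $\Phi$ is continuous with compact support in $(0,\infty)^2$. By (5), this contribution tends to $0$ if $p\not\equiv q$ modulo $2\pi$, and to $\int\psi(x)\int_0^1F'_q(t)y(xt)\,dt\,dx$ if $p\equiv q$.

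The limit of the whole sum has norm at most $2\varepsilon\int|\psi(x)|x^\theta dx$. Letting $\varepsilon\to0$ and varying $\psi$ yields
$$\big(z-J_{\rm loc}(q)\big)y(x)=\int_0^1F_q(t)\,y(xt)\,dt\qquad\text{for almost every }x>0.$$

Put $\tilde y(u)=e^{-\theta u}y(e^u)$, which is bounded on $\mathbb R$. The equation becomes
$$\big(z-J_{\rm loc}(q)\big)\tilde y-\Psi*\tilde y=0,\qquad\Psi(u)=\mathbf 1_{u>0}\,e^{-(1+\theta)u}F_q(e^{-u})\in L^1.$$
The Fourier transform of this convolution operator is $z-J(q,\theta+\mathrm i\tau)$. It is invertible for every $\tau$ and has an invertible limit at infinity. Wiener's lemma gives $y=0$.

Thus $y^n_q\to0$ weakly for every $q$. By uniform continuity of $F'_p$,
$$(\mathcal P_pv^n)_{i_n+k}=e^{\mathrm ip(i_n+k)}\int_0^1F_p'(t)y_p^n(t)\,dt+o(1),$$
which proves (8).

*Step 2: the local limit.* Let $\nu=0$ on the Mellin scale and $\nu=\theta$ on the Fourier scale. Then $\omega^n_{i_n+k}\to e^{\nu k}$. Pass to a subsequence along which $v^n_{i_n+k}\to v_k$ for every $k\in\mathbb Z$. We have $|v_k|\le e^{\nu k}$ and $|v_0|\ge1/2$.

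By (7) and (8), $|zv_k-\sum_rK_r'v_{k-r}|\le2\varepsilon e^{\nu k}$. Letting $\varepsilon\to0$ gives $zv_k=\sum_rK_rv_{k-r}$. The bounded sequence $e^{-\nu k}v_k$ is therefore annihilated by an $\ell^1$ kernel whose transform is $z-J_{\rm loc}(q-\mathrm i\nu)$. Wiener's lemma forces $v_0=0$, a contradiction. ∎

*Proof of Theorem A.3.* Let $u_j=j^se^{\mathrm iqj}(v+\epsilon_j)$ with $\epsilon_j\to0$. After division by $i^se^{\mathrm iqi}$, the sum $\sum_jA^{(h)}_{ij}u_j$ has a main term that tends to $\lambda_h(q,s)v$, by (1). The error is at most $\sum_jA^{(h)}_{ij}|\epsilon_j|$, which tends to zero by property 3 of Lemma A.2. This proves Theorem 4.3(a).

Now let $\Im q<0$, so that $e^{-\mathrm iq(i-j)}$ decays geometrically in $i-j$. For an elementary matrix, the long-range part contributes $O(1/i)$ to $\sum_jE_{ij}e^{-\mathrm iq(i-j)}$. By approximation,
$$\sum_jA^{(h)}_{ij}e^{-\mathrm iq(i-j)}\to\sum_rk^{(h)}_re^{-\mathrm iqr}.$$
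As above, $\mathcal J$ then maps $e^{\mathrm iqj}(v+o(1))$ to $e^{\mathrm iqj}(J_{\rm loc}(q)v+o(1))$.

Iterating these two statements gives, for all real $q$ and $\tau$,
$$\|\mathcal J^L\|_\theta\ge\|J(q,\theta+\mathrm i\tau)^L\|\quad\text{or}\quad\|\mathcal J^L\|_\theta\ge\|J_{\rm loc}(q-\mathrm i\theta)^L\|,$$
on the Mellin and Fourier scales respectively. Also, $D_i^L$ is a diagonal block of $\mathcal J^L$. This proves the lower bound on $\varrho_\theta$.

For the upper bound, take $z$ in the spectrum with $|z|=\varrho_\theta$. Then $z-\mathcal J$ is not bounded below, so one of the matrices listed in Lemma A.4 is singular. Since $\rho_{\rm F}(0)\le\rho_{\rm M}(\theta)$, the stated bound on $|z|$ follows. ∎

## B Proofs for the nonlinear theory

We use the Mellin scale for Theorem 5.1(ii) and the Fourier scale for (iii). In both cases $\rho_{\rm eig}<1$, so by Theorem A.3 the exponent in the theorem equals
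$$\theta_\star=\inf\{\theta>0:\varrho_\theta<1\}.$$

This number is finite. In (ii), property 2 of Lemma A.2 gives $\rho_{\rm M}(\sigma)\to\rho_{\rm F}(0)<1$, because $\rho$ is uniformly continuous on bounded sets of $d\times d$ matrices. In (iii), $\rho_{\rm F}(\nu)\to\rho(K_0)\le\rho_{\rm eig}<1$. The positivity assertions follow from continuity of $J(q,s)$ in $s$ and of $J_{\rm loc}(q)$ in $q$.

### B.1 Peak linear amplification

**Lemma B.1.** In cases (ii) and (iii),
$$G(N):=\sup_{L\ge0}\|\mathcal J_N^L\|=m_N^{\theta_\star+o(1)}.$$

*Proof.* For $\theta'>\theta_\star$ we have $\varrho_{\theta'}<1$. Hence there are $C$ and $\gamma<1$ such that
$$\|\mathcal J_N^L\|\le m_N^{\theta'}\|\mathcal J^L\|_{\theta'}\le Cm_N^{\theta'}\gamma^L.\tag{9}$$
This is the upper bound. Since $G\ge1$, we may assume $\theta_\star>0$ for the lower bound.

Fix $0<\theta_1<\theta_2<\theta_\star$. Since $\varrho_{\theta_2}\ge1$, the spectrum of $\mathcal J$ on $\mathcal X_{\theta_2}$ contains a point $z$ with $|z|\ge1$. Put $T=z-\mathcal J$. Its diagonal blocks are invertible, so it has a lower-triangular inverse $T^{-1}$ on the space of all sequences.

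The hypotheses of Lemma A.4 fail for only countably many $\theta>0$:

- On the Fourier scale, $\det(z-\sum_rK_r\zeta^r)$ is holomorphic for $|\zeta|<1$ and nonzero at $\zeta=0$.
- On the Mellin scale, every $z-J_{\rm loc}(q)$ is invertible, and only countably many $q$ have $F_q\ne0$. For each of them, $\det(z-J(q,s))$ is holomorphic for $\Re s>0$ and has a nonzero limit as $s\to+\infty$.

We can thus choose $\theta\in(\theta_1,\theta_2)$ and $C_1$ such that $\|U\|_\theta\le C_1\|TU\|_\theta$ on $\mathcal X_\theta$. We claim that
$$\liminf_N\ m_N^{-\theta}\,\|T_N^{-1}\|>0.\tag{10}$$

Suppose instead that $\|T_N^{-1}\|=o(m_N^\theta)$ along a subsequence. Let $Y$ be finitely supported, and let $U^N$ equal $T^{-1}Y$ on the first $N$ tokens and zero afterwards. Then $(TU^N)_i=Y_i$ for $i\le N$. For $i>N$,
$$|(TU^N)_i|\le\|\mathcal J\|\,\|T_N^{-1}\|\,\|Y\|=o(m_N^\theta).$$
Hence $\|U^N\|_\theta\le C_1\|Y\|_\theta+o(1)$ along the subsequence, and so $\|T^{-1}Y\|_\theta\le C_1\|Y\|_\theta$. Since $T^{-1}$ is lower triangular, it follows that $\|T^{-1}\|_{\theta_2}\le\|T^{-1}\|_\theta\le C_1$. This contradicts the choice of $z$ and proves (10).

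Finally, $T_N^{-1}=\sum_Lz^{-L-1}\mathcal J_N^L$. By (9),
$$\|T_N^{-1}\|\le\sum_L\min\big\{G(N),\,Cm_N^{\theta'}\gamma^L\big\}\le C_2(1+\log m_N)\,G(N).$$
With (10), this gives $G(N)\ge m_N^{\theta_1}$ for all large $N$. Let $\theta_1\uparrow\theta_\star$. ∎

### B.2 Causality controls the nonlinear feedback

The nonlinear orbit satisfies
$$U^{(\ell)}-\mathcal J^\ell U=\sum_{k<\ell}\mathcal J^{\ell-1-k}\mathcal R(U^{(k)}).\tag{11}$$

**Lemma B.2.** Let $\theta\ge0$ satisfy $\varrho_{2\theta}<1$. Put $\Sigma=\sum_{L\ge0}\|\mathcal J^L\|_{2\theta}$, and let $0<\alpha\le\alpha_\theta:=1/(8c_R\Sigma)$. Suppose that a real perturbation of $n$ tokens satisfies
$$|(\mathcal J^\ell U)_i|\le\alpha\,(m_i/m_n)^\theta\qquad(i\le n,\ \ell\ge0).\tag{12}$$
Then, on these $n$ tokens, $\|U^{(\ell)}-\mathcal J^\ell U\|\le\alpha/2$ for every $\ell$, and $U^{(\ell)}\to0$.

*Proof.* We prove by induction on $\ell$ that
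$$|(U^{(\ell)}-\mathcal J^\ell U)_i|\le\tfrac\alpha2\,(m_i/m_n)^{2\theta}.$$
Assume this at all depths $k<\ell$. Then $\max_{j\le i}|u_j^{(k)}|\le2\alpha(m_i/m_n)^\theta\le1$, and Lemma A.1 gives $\|\mathcal R(U^{(k)})\|_{2\theta}\le4c_R\alpha^2m_n^{-2\theta}$. Since $4c_R\Sigma\alpha^2\le\alpha/2$, formula (11) closes the induction.

Lemma A.1 also gives $\|\mathcal R(U^{(k)})\|_{2\theta}\le2c_R\alpha\|U^{(k)}\|_{2\theta}$. By (11), the finite number $S=\limsup_\ell\|U^{(\ell)}\|_{2\theta}$ satisfies $S\le2c_R\alpha\Sigma S\le S/4$. Thus $S=0$. ∎

### B.3 Proof of Theorem 5.1(ii), (iii) and the first half of (i)

*Lower bound on $r_N$.* Take $\theta>\theta_\star$, $C=\sup_\ell\|\mathcal J^\ell\|_\theta$ and $\alpha=\min\{\alpha_\theta,\delta/2\}$. If $\|U\|\le\alpha m_N^{-\theta}/C$, then (12) holds with $n=N$. By Lemma B.2, the orbit stays in the $\delta$-ball and converges to zero. Therefore $r_N\ge\alpha m_N^{-\theta}/C$.

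When $\varrho<1$, the same argument applies with $\theta=0$ and gives $\inf_Nr_N>0$.

*Upper bound on $r_N$.* If $\theta_\star=0$, the trivial bound $r_N\le\delta$ suffices. Otherwise take $\theta=\frac34\theta_\star$, so that $\varrho_{2\theta}<1$. Put $\alpha=\alpha_\theta$ and require $\delta_0\le\alpha/2$.

Choose $n\le N$ that maximizes $G(n)m_n^{-\theta}$. By Lemma B.1, the maximum is at least $m_N^{\theta_\star/4+o(1)}$. Hence $n\to\infty$, and the maximum also equals $m_n^{\theta_\star/4+o(1)}$. It follows that $\log m_n\sim\log m_N$ and $G(n)=m_N^{\theta_\star+o(1)}$.

By (9), the supremum defining $G(n)\ge1$ is attained at some $L=O(\log m_N)$. Choose a real $U$ on $n$ tokens with
$$\|U\|=\alpha/G(n),\qquad\|\mathcal J_n^LU\|=\alpha.$$
Causality and the choice of $n$ give, for all $i\le n$ and all $\ell$,
$$|(\mathcal J^\ell U)_i|\le\alpha\,G(i)/G(n)\le\alpha\,(m_i/m_n)^\theta.$$
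Lemma B.2 yields $\|U^{(L)}\|\ge\alpha/2>\delta$. Hence
$$r_N\le r_n\le\alpha/G(n)=m_N^{-\theta_\star+o(1)},$$
and the escape occurs within $O(\log m_N)$ layers. ∎

### B.4 Proof of Proposition 5.2 and the remaining cases of Theorem 5.1

For bounded sequences, put $\langle U\rangle=\limsup_i|u_i|$. The columns of $\mathcal J$ tend to zero, so $\mathcal J$ preserves null sequences. Consequently $\langle\mathcal J^LU\rangle\le\|\mathcal J^L\|\langle U\rangle$.

We also have $\langle\mathcal R(U)\rangle\le c_R\langle U\rangle^2$ whenever $\langle U\rangle<1$. To see this, note that at any bounded state the attention weights are within a constant factor of $A^{(h)}_{ij}$. Any fixed set of tokens therefore receives vanishing weight as $i\to\infty$. Setting finitely many $u_j$ to zero thus changes $\mathcal R(U)_i$ by $o(1)$, and Lemma A.1 applies to the modified sequence.

*Proposition 5.2.* Each $U^{(\ell)}$ is bounded, and Theorem 4.3(a) gives
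$$(\mathcal J^\ell U)_j=\Re\big(B\Lambda^\ell v\,e^{\mathrm i(qj+\tau\log j)}\big)+o(1).$$
The sum $\Sigma=\sum_L|\Lambda|^{-2L}\|\mathcal J^L\|$ is finite because $|\Lambda|^2>\varrho$. Put $\alpha=1/(8c_R\Sigma)$, and let $|B\Lambda^\ell|\le\alpha$. If $\langle U^{(k)}\rangle\le2|B\Lambda^k|$ for all $k<\ell$, then (11) gives
$$\langle U^{(\ell)}-\mathcal J^\ell U\rangle\le4c_R\Sigma\,|B\Lambda^\ell|^2\le\tfrac12|B\Lambda^\ell|.\tag{13}$$
In particular $\langle U^{(\ell)}\rangle\le2|B\Lambda^\ell|$. Induction proves the proposition.

*The case $\varrho=\rho_{\rm M}(0)>1$.* Choose an eigenpair as in Proposition 5.2, and require $\delta_0\le\alpha/2$. Given $\ell$, take $|B|=\alpha|\Lambda|^{-\ell}$. The sequence $e^{\mathrm i(qj+\tau\log j)}$ has an accumulation point on the unit circle, so the phase of $B$ can be chosen to make $\langle\mathcal J^\ell U\rangle=\alpha$. By (13), some token of $U^{(\ell)}$ has norm greater than $\delta$. By causality, $r_N\le\alpha|\Lambda|^{-\ell}$ for all large $N$. Since $\ell$ is arbitrary, $r_N\to0$.

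*The case $\rho_{\rm eig}>1$.* Choose $n$ with $\rho(\mathcal J_n)>1$, and an eigenpair $(\Lambda,V)$ of $\mathcal J_n$ with $|\Lambda|=\rho(\mathcal J_n)$ and $\|V\|=1$. Repeat the derivation of (13) for $U=\Re(BV)$, with $\mathcal J_n$ in place of $\mathcal J$ and the norm on $n$ tokens in place of $\langle\cdot\rangle$. For every $\ell$, a perturbation of size at most $\alpha|\Lambda|^{-\ell}$ then reaches size $\alpha/2$. Hence $r_N=0$ for all $N\ge n$, provided $\delta_0\le\alpha/2$. This proves (iv) and completes (i). ∎

## C Proof of Corollary 6.1

Without PE, $\lambda(0,\mathrm i\tau)=1/(1+\mathrm i\tau)$, and $\lambda(q,s)=0$ for $q\not\equiv0$. These values fill the circle $|\lambda-\frac12|=\frac12$, and the diagonal entries $1/i$ lie on or inside it. Maximizing $c|1+\eta\lambda|$ over the disc gives (2).

Under the additional assumptions, convexity and $A_{ii}\in[0,1]$ give $\rho_{\rm eig}\le c\max\{1,\max_\eta|1+\eta|\}<1$. For $x\ne0$, completing the square shows that
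$$c\,|1+\xi/x|\ge1\iff x\in\mathbb D_\xi:=\Big\{x:\ \Big|x-\frac{c^2\xi}{1-c^2}\Big|\le\frac{c|\xi|}{1-c^2}\Big\}.$$
The disc $\mathbb D_\xi$ contains $0$.

For the long-range heads, $\rho_{\rm F}(0)=c<1$, and the eigenvalues of $J(q,s)$ are $c(1+\xi/x)$ with $x=1+s$. Only finitely many of the numbers $|\xi|$ exceed any given positive value. Therefore $\rho_{\rm M}(\sigma)<1$ exactly when the line $\Re x=1+\sigma$ lies strictly to the right of every $\mathbb D_\xi$. This gives (3).

For ALiBi, the eigenvalues of $J_{\rm loc}(q-\mathrm i\nu)$ are $c(1+\xi/x)$ with $x=1-\beta e^{-\nu-\mathrm iq}$. As $q$ varies, $x$ traces the circle $|x-1|=\beta e^{-\nu}$, which does not enclose $0$. This circle misses $\mathbb D_\xi$ exactly when
$$\beta e^{-\nu}<\operatorname{dist}(1,\mathbb D_\xi)=\frac{|1-c^2-c^2\xi|-c|\xi|}{1-c^2}.$$
The distance is positive because $c|1+\xi|<1$. This gives (4). ∎
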